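# Estimating Equations That Uniformly Improve on Adjusted Logistic Propensity Weighting for Volunteer-Based Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusted logistic propensity (ALP) weighting fits a logistic regression to a volunteer cohort stacked on a weighted reference survey. Scaling down the survey weights often lowers the variance in simulations, but it is only one of infinitely many consistent modifications. We determine which modifications are never worse than ALP. We use first-order asymptotics, a log-linear participation model with a nonzero slope and at least two covariates, and outcomes whose regression on the covariates is linear. Among all exactly identified estimating equations of the Chen–Li–Wu form, the maximum bias under local misspecification is never larger than that of ALP if and only if the equation is ALP with scaled-down weights, including the raking limit. Under Poisson reference sampling, the same equations are the only candidates for a uniform reduction in variance. All of them succeed when the mean survey weight does not depend on the covariates. None succeeds when that mean is not an affine function of the inverse participation rate, and an explicit inequality settles the remaining case. For general designs with design effects bounded above and below, we give a sharp bound on the variance that scaling down can add. For nonlinear outcomes, the bias comparison and this bound hold in a worst-case sense, while outcome-by-outcome improvement is impossible.

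## 1. INTRODUCTION

Volunteer cohorts can be large and inexpensive, but their members often differ from the population they are meant to describe. A common remedy is to estimate participation rates with the help of a probability survey and to weight the cohort by their inverses. Chen, Li and Wu [1] (CLW) described a class of unbiased estimating equations for this purpose, indexed by an arbitrary vector function of the covariates. Wang, Valliant and Li [2] proposed the adjusted logistic propensity (ALP) method, a member of this class that can be fitted by survey-weighted logistic regression.

Borrowing a device from case-control studies [3], Wang et al [2] also multiplied the survey weights by a constant $\lambda<1$. This lowered the variance in every one of their simulation settings. Consistency and variance formulas for the scaled estimator are available [4], but the evidence that it is better is numerical. Later work compared particular likelihood-based equations and developed more efficient ones [5–7]. As $\lambda\to0$, logistic regression tends to exponential tilting [8, 9], which in this setting is raking. Raking is doubly robust, attains an efficiency bound when its linear models hold [10], and has favorable properties under misspecification [11].

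These results describe individual equations. They do not say whether each reduction of $\lambda$ helps, whether some other modification would do as well, or how the answer depends on the survey design. The closest work we know concerns weighted least squares. Following Szroeter [12], Bryan, Zhou and Li [13] characterized the weights that beat ordinary least squares, in determinant or trace, for every design matrix. Those weights form a large convex cone.

In this paper we find all equations in the CLW class that are at least as good as ALP in every population and for every outcome that is linear in the covariates. We assume the log-linear participation model underlying ALP, with a nonzero slope and at least two covariates. Although the competitors range over all continuous vector functions, only the scaled ALP equations survive. Theorem 1 proves this for the maximum local bias. Theorem 2 proves it for the asymptotic variance under Poisson reference sampling, and identifies exactly the designs for which an improvement exists. Theorem 3 gives bounds for more general designs and outcomes. We then discuss the choice of $\lambda$.

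## 2. METHODS

### 2.1. Basic setting

Let $FP=\{1,\dots,N\}$ be a finite population whose units are drawn from a distribution $P$, and write $E$ for expectation under $P$. The target is the finite population mean $\mu_N$ of an outcome $y$, and $\mu=E(y)$. The cohort $s_c$ records $(x,y)$. The reference survey $s_p$ records $x$ and the weights $d_i$. We make two assumptions, in addition to the regularity conditions C1–C4 in Appendix A.

**A1.** The working participation rate is $\pi(x)=\exp(\beta^Tx)$, where $x\in\mathbb R^q$ has first component 1. We write $w=1/\pi$.

**A2.** There are at least two covariates besides the intercept ($q\ge3$), and at least one slope in $\beta$ is nonzero.

We hold $\beta$ fixed. By a *population* we mean any $P$ for which $E(xx^T)$ is nonsingular and $x$ has compact support in
$$\mathcal X=\{x:\ \text{the first component is }1,\ \beta^Tx<0\}.$$
On $\mathcal X$, the function $w$ takes every value in $(1,\infty)$.

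The reference design enters through the quadratic form $\Gamma(f)$, the asymptotic design variance of $N^{-1/2}\sum_{s_p}d_if(x_i)$. Under Poisson sampling,
$$\Gamma(f)=E\{v(x)f(x)^2\},\qquad v(x)=E(d\mid x)-1. \tag{2.1.1}$$
The weights may depend on $y$ as well as $x$. For functions with mean zero, (2.1.1) also holds under simple random sampling, with $v$ equal to the limit of $N/n_p-1$.

### 2.2. Existing estimating equations

For a function $h$ with values in $\mathbb R^q$, let $\hat\beta$ solve
$$\sum_{i\in s_c}h(x_i,b)-\sum_{i\in s_p}d_ie^{b^Tx_i}h(x_i,b)=0 \tag{2.2.1}$$
in $b$, and let
$$\hat\mu_h=\sum_{s_c}e^{-\hat\beta^Tx_i}y_i\Big/\sum_{s_c}e^{-\hat\beta^Tx_i}.$$
The function $h$ is specified in advance. It may use knowledge of the design, but not the outcome. Put $k(x)=\pi(x)h(x,\beta)$ and $J=E(kx^T)$. Two equations are *equivalent* if their functions $k$ differ on $\mathcal X$ by a constant nonsingular matrix factor.

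Logistic regression with survey weights $\lambda d_i$ is, after its intercept is shifted by $\log\lambda$, equation (2.2.1) with
$$h=\frac{x}{\lambda+\pi},\qquad k=\frac{x}{1+\lambda w}. \tag{2.2.2}$$
We call this ALP($\lambda$). The original method is ALP(1), and the scaled method of [2] takes $\lambda=n_c/\sum_{s_p}d_i$. ALP(0) rakes the cohort to the survey estimates of the covariate totals.

### 2.3. Bias and variance criteria

To measure robustness we use local misspecification, in the spirit of Copas and Eguchi [14]. The true participation rate is $\pi\exp(N^{-1/2}u)$, where the bounded function $u$ may depend on $y$ as well as $x$.

**Lemma 1.** Linearization (see Appendix A)

Under A1 and C1–C4, let $g_h=E\{(y-\mu)x^T\}J^{-1}k$. Then $\sqrt N(\hat\mu_h-\mu_N)$ is asymptotically normal with mean $E\{u(y-\mu-g_h)\}$ and variance
$$V_h(y)=E\{(w-1)(y-\mu-g_h)^2\}+\Gamma(g_h). \tag{2.3.1}$$

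This is the usual linearization [1]. For ALP(1), (2.3.1) is the limiting form of formula (2.3.9) of [2]. The largest asymptotic bias over $E(u^2)\le1$ is
$$B_h(y)=\left[E(y-\mu-g_h)^2\right]^{1/2}. \tag{2.3.2}$$
For ALP($\lambda$) we write $g_\lambda$, $V_\lambda$ and $B_\lambda$.

Decompose $y-\mu=\ell+e$, where $\ell$ is the least squares fit on $x$. We call $y$ *linear* if $E(e\mid x)=0$. An equation is *uniformly as robust as* ALP($\lambda$) if, in every population, $J$ is nonsingular and $B_h(y)\le B_\lambda(y)$ for every linear outcome. It is *uniformly as efficient* under a given design if the same holds with $V$ in place of $B$. ALP($\lambda$) itself has a nonsingular $J$ in every population.

### 2.4. Uniform improvements of ALP

Write
$$\psi_\lambda(t)=\frac{\lambda}{1+\lambda t}.$$

**Theorem 1.** Uniform improvement in bias (see Appendices B and C)

Assume A1–A2 and C1–C4, and let $0<\lambda<\infty$. An equation (2.2.1) is uniformly as robust as ALP($\lambda$) if and only if it is equivalent to ALP($\lambda'$) for some $0\le\lambda'\le\lambda$.

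This statement does not depend on the reference design. The variance comparison does.

**Theorem 2.** Uniform improvement in variance (see Appendices B and C)

Assume A1–A2 and C1–C4, and let $0<\lambda<\infty$. Suppose (2.1.1) holds for a fixed positive continuous function $v$ on $\mathcal X$. An equation (2.2.1) that is not equivalent to ALP($\lambda$) is uniformly as efficient as ALP($\lambda$) if and only if all three of the following hold.

(i) It is equivalent to ALP($\lambda'$) for some $0\le\lambda'<\lambda$.

(ii) $v=\gamma_0+\gamma_1w$ on $\mathcal X$, for constants $\gamma_0$ and $\gamma_1$.

(iii) For every $t>1$,
$$\psi_\lambda(t)+\psi_{\lambda'}(t)\ \ge\ \frac{2\gamma_1}{t-1+\gamma_0+\gamma_1t}. \tag{2.4.1}$$

If the mean survey weight does not depend on the covariates, then $\gamma_1=0$ and (ii)–(iii) are automatic. Every reduction of $\lambda$ is then a uniform improvement, and there are no others. If (ii) fails, no equation uniformly improves on ALP, even one constructed with full knowledge of the design.

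The positive direction comes from exact formulas. For each population and linear outcome there is a measure $\rho$ on $(1,\infty)$, free of $\lambda$, such that
$$B_\lambda^2=E(e^2)+\int\psi_\lambda^2\,d\rho, \tag{2.4.2}$$
and, for constant $v$,
$$V_\lambda=E\{(w-1)e^2\}+vE(\ell^2)+\int(t-1+v)\psi_\lambda(t)^2\,d\rho(t). \tag{2.4.3}$$
Both increase strictly with $\lambda$ unless $w\ell$ coincides with a linear function of $x$ in the population.

### 2.5. General designs and nonlinear outcomes

Some restriction on the outcome is unavoidable.

**Proposition 1.** No improvement for all outcomes (see Appendix D)

Fix a population and a design. If two equations with nonsingular Jacobians have different functions $g_h$ for some outcome, then each has strictly smaller $V$ than the other for some outcome. The same is true of $B$.

We can instead compare worst cases. Let $\bar B_\lambda(y)$ and $\bar V_\lambda(y)$ be the suprema of $B_\lambda$ and $V_\lambda$ over all outcomes having the same $\ell$ and the same $E(e^2)$ as $y$.

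**Theorem 3.** The largest possible cost of scaling down (see Appendix D)

Assume A1 and C1–C4, and let $0\le\lambda'<\lambda<\infty$.

(a) For every outcome, $\bar B_{\lambda'}(y)\le\bar B_\lambda(y)$.

(b) Suppose $v_-E(f^2)\le\Gamma(f)\le v_+E(f^2)$ for all continuous $f(x)$ with mean zero, where $0<v_-\le v_+<\infty$. Put
$$K=\frac{(v_-+v_+)^2}{4v_-v_+}.$$
Then $V_{\lambda'}(y)\le KV_\lambda(y)$ for every linear outcome, and $\bar V_{\lambda'}(y)\le K\bar V_\lambda(y)$ for every outcome.

(c) For $\lambda'=0$ and any given ratio $v_+/v_-$, the constant $K$ cannot be reduced. In the other direction, $V_\lambda/V_0$ is unbounded over populations and linear outcomes, even when $v$ is constant.

Part (b) permits cluster sampling. For example, if the design effects of functions of $x$ differ by at most a factor of two, scaling down raises the variance for a linear outcome by at most 12.5%.

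### 2.6. Choosing the scale

If the propensity slopes are also of interest, there is a reason to stop short of raking. Let $\Sigma_\lambda$ be their asymptotic covariance matrix under ALP($\lambda$).

**Proposition 2.** Variance of the slopes (see Appendix E)

Assume A1–A2 and C1–C4, and let (2.1.1) hold with a constant $v\ge2$. In the positive semidefinite order, $\Sigma_\lambda$ is nonincreasing for $0<\lambda\le1/(v-1)$ and nondecreasing for $\lambda\ge1/(v-1)$. Moreover, $\Sigma_\lambda\preceq\Sigma_1$ in every population if and only if
$$1/(2v-3)\le\lambda\le1.$$

The location of the minimum follows from the standard theory of optimal estimating functions; see also [6]. The proposition adds the ordering on both sides of it and the exact range of safe scales.

For Poisson sampling with weights unrelated to $x$, we can estimate $v+1$ by $\sum_{s_p}d_i/n_{\rm eff}$, where $n_{\rm eff}=(\sum_{s_p}d_i)^2/\sum_{s_p}d_i^2$. When the sampling fraction is small, the results therefore suggest making the scaled survey weights sum to between $n_{\rm eff}/2$ and $n_{\rm eff}$. A larger sum can be improved on all three criteria at once. A smaller sum further helps the means of linear outcomes, but can make the slopes less precise than under unscaled ALP.

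## 3. NUMERICAL EXAMPLE

Consider two groups with population shares $\epsilon$ and $1-\epsilon$ and inverse participation rates $w_1<w_2$. The covariates are $\log\pi$ and an independent variable $z=\pm1$ with mean zero. For the outcome $y=z$, symmetry gives
$$g_\lambda=\frac{\phi z}{E(\phi)},\qquad \phi=\frac1{1+\lambda w}. \tag{3.1}$$

Take $\epsilon=0.1$, $w_1=10$, $w_2=1000$, and a 1% equal-probability survey, so that $v=99$. Direct calculation gives
$$B_\lambda=\frac{297\lambda}{1+109\lambda},\qquad V_\lambda=99+207B_\lambda^2.$$
The slope of $z$ has asymptotic variance $999-594B_\lambda+207B_\lambda^2$. Table 1 evaluates these formulas.

Table 1. Asymptotic criteria in the two-group population (variances multiplied by $N$)

| $\lambda$ | Maximum bias $B_\lambda$ | Variance of mean $V_\lambda$ | Variance of slope |
|---|---|---|---|
| 1 | 2.70 | 1608 | 904 |
| 0.1 | 2.50 | 1388 | 806 |
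| 0.01 | 1.42 | 517 | 573 |
| 0.001 | 0.27 | 114 | 855 |
| 0 | 0 | 99 | 999 |

Both criteria for the mean improve all the way to raking. The slope is best estimated at $\lambda=1/98$. Adding independent noise of variance $\sigma^2$ to $y$ adds $900\sigma^2$ to every $V_\lambda$.

## 4. DISCUSSION

Scaling the survey weights was introduced as a convenient way to reduce variance. Under the log-linear model and for linear outcomes, it is the only change to the ALP equation that never increases the maximum local bias. Under Poisson reference sampling, it is also the only change that can lower the variance in all populations. Whether it does so depends on the design, as Theorem 2 specifies.

The gain has a limit. When $v$ is constant, every equation has $V_h\ge vE(\ell^2)$, because $\ell$ is the projection of $g_h$ on the covariates. Hence a variance component of order $1/n_p$ remains whenever $\ell\neq0$. The rate $O(1/n_c)$ stated for ALP in [2] cannot hold irrespective of the survey size.

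Our results are first-order. In finite samples the raking equations can have no solution even though logistic regression has one, which is a further reason to keep $\lambda$ positive. The characterizations do not cover a single covariate, a logistic model for $\pi$, or procedures that combine several equations or adapt them to the outcome. For designs outside (2.1.1), we give a variance bound but no classification.

## REFERENCE

1. Chen Y, Li P, Wu C. Doubly robust inference with nonprobability survey samples. Journal of the American Statistical Association. 2020;115:2011-2021.
2. Wang L, Valliant R, Li Y. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. arXiv:2007.02476.
3. Scott AJ, Wild CJ. Fitting logistic models under case-control or choice based sampling. Journal of the Royal Statistical Society, Series B. 1986;48:170-182.
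4. Wang L, Graubard BI, Katki HA, Li Y. Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv:2011.14850.
5. Beresovsky V, Gershunskaya J, Savitsky TD. Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.
6. Beaumont J-F, Bosa K, Brennan A, Charlebois J, Chu K. Authors' response: Some new developments on likelihood approaches to estimation of participation probabilities for non-probability samples. Survey Methodology. 2024;50(1).
7. Leedy C, Kim JK. Data integration using propensity score weighting under missing at random. arXiv:2611.03353.
8. Owen AB. Infinitely imbalanced logistic regression. Journal of Machine Learning Research. 2007;8:761-773.
9. Fithian W, Hastie T. Finite-sample equivalence in statistical models for presence-only data. Annals of Applied Statistics. 2013;7:1917-1939.
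10. Zhao Q, Percival D. Entropy balancing is doubly robust. Journal of Causal Inference. 2017;5(1).
11. Tan Z. Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. Biometrika. 2020;107:137-158.
12. Szroeter J. Exact finite-sample relative efficiency of suboptimally weighted least squares estimators in models with ordered heteroscedasticity. Journal of Econometrics. 1994;64:29-43.
13. Bryan J, Zhou H, Li D. A compromise criterion for weighted least squares estimates. arXiv:2404.00753.
14. Copas J, Eguchi S. Local sensitivity approximations for selectivity bias. Journal of the Royal Statistical Society, Series B. 2001;63:871-895.
15. Greub W, Rheinboldt W. On a generalization of an inequality of L. V. Kantorovich. Proceedings of the American Mathematical Society. 1959;10:407-415.

# Appendices

## A. Regularity Conditions and Proof of Lemma 1

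**C1** The units of $FP$ are independent draws from a population $P$ as defined in Section 2.1, and $E(y^2)<\infty$.

**C2** Given $FP$, units join the cohort independently with probabilities $\pi_i\exp(N^{-1/2}u_i)$, where $u$ is a bounded function of the unit's variables.

**C3** Given $FP$, the survey is independent of the cohort and has positive weights. For every continuous $f$, the conditional law of $N^{-1/2}\{\sum_{s_p}d_if(x_i)-\sum_{FP}f(x_i)\}$ converges in probability to $N\{0,\Gamma(f)\}$.

**C4** The function $h(x,b)$ and its derivative in $b$ are jointly continuous for $x\in\mathcal X$ and $b$ near $\beta$. The criteria $B_h$ and $V_h$ are defined when $J$ is nonsingular, and $\hat\beta$ denotes the consistent root of (2.2.1).

Let $\delta_i^{(c)}$ and $\delta_i^{(p)}$ be the sample indicators, and divide (2.2.1) by $N$. By C2 and C3, its value at $\beta$ is $O_p(N^{-1/2})$. In its derivative, the two terms containing $\partial h/\partial b$ have the same limit and cancel. By uniform continuity, the derivative therefore converges to $-J$ uniformly on shrinking neighborhoods of $\beta$. A consistent root exists with probability tending to one, and
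$$\hat\beta-\beta=J^{-1}\frac1N\sum_{FP}\{\delta_i^{(c)}w_i-\delta_i^{(p)}d_i\}k(x_i)+o_p(N^{-1/2}). \tag{A.1}$$
Expanding the weighted mean gives
$$\hat\mu_h-\mu_N=\frac1N\sum_{FP}(\delta_i^{(c)}w_i-1)(y_i-\mu)-E\{(y-\mu)x^T\}(\hat\beta-\beta)+o_p(N^{-1/2}).$$
Substitution of (A.1) yields
$$\sqrt N(\hat\mu_h-\mu_N)=\frac1{\sqrt N}\sum_{FP}(\delta_i^{(c)}w_i-1)\{y_i-\mu-g_h(x_i)\}+\frac1{\sqrt N}\sum_{FP}(\delta_i^{(p)}d_i-1)g_h(x_i)+o_p(1).$$
The two sums are independent given $FP$. The Lindeberg theorem applies to the first, and C3 to the second. They give the stated mean and variance. ∎

We will use two facts that follow from the definition of $g_h$. It is a linear combination of the components of $k$, and
$$E\{x(g_h-\ell)\}=0. \tag{A.2}$$
In particular, $E(g_h)=0$.

## B. Dependence on the Scale, and Sufficiency in Theorems 1 and 2

Work in $L^2(P)$. Let $\mathcal L$ be the space of linear functions of $x$, and let $Q$ be the orthogonal projection onto $\mathcal L^\perp$. Define $Hf=Q(wf)$ for $f\in\mathcal L^\perp$. This operator is bounded and self-adjoint. Since $\langle f,Hf\rangle=E(wf^2)$, its spectrum lies between the smallest and largest values of $w$ in the population, and hence in $(1,\infty)$.

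By (A.2), $r_\lambda=g_\lambda-\ell$ belongs to $\mathcal L^\perp$. By (2.2.2), $(1+\lambda w)g_\lambda$ belongs to $\mathcal L$. Applying $Q$ gives $(I+\lambda H)r_\lambda=-\lambda\xi$, where $\xi=Q(w\ell)$. Thus
$$g_\lambda=\ell+r_\lambda,\qquad r_\lambda=-\psi_\lambda(H)\xi. \tag{B.1}$$
Let $\rho$ be the spectral measure of $H$ at $\xi$, so that $\langle\xi,F(H)\xi\rangle=\int F\,d\rho$. It vanishes exactly when $w\ell\in\mathcal L$.

For a linear outcome, $e$ is orthogonal to every function of $x$. Hence $B_\lambda^2=E(e^2)+\|r_\lambda\|^2$, which is (2.4.2). Since $\psi_\lambda(t)$ increases with $\lambda$, this proves sufficiency in Theorem 1.

Now let $v=\gamma_0+\gamma_1w$ and put $m(t)=t-1+\gamma_0+\gamma_1t$. For a linear outcome,
$$\begin{aligned}V_\lambda&=E\{(w-1)e^2\}+E(v\ell^2)+2E(v\ell r_\lambda)+E\{m(w)r_\lambda^2\}\\&=E\{(w-1)e^2\}+E(v\ell^2)+\int(m\psi_\lambda^2-2\gamma_1\psi_\lambda)\,d\rho.\end{aligned}$$
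Here we used $E(\ell r_\lambda)=0$, $E(w\ell r_\lambda)=\langle\xi,r_\lambda\rangle$, and the fact that $m$ is affine. Taking $\gamma_1=0$ gives (2.4.3). In general,
$$V_\lambda-V_{\lambda'}=\int(\psi_\lambda-\psi_{\lambda'})\{m(\psi_\lambda+\psi_{\lambda'})-2\gamma_1\}\,d\rho.$$
This is nonnegative under (2.4.1), which proves sufficiency in Theorem 2. ∎

## C. Necessity in Theorems 1 and 2

We use only noiseless linear outcomes. For these, both criteria have the form
$$C_h=E\{a(g_h-\ell)^2+vg_h^2\}.$$
The squared bias has $(a,v)=(1,0)$, and the variance has $a=w-1$ with $v$ as in Theorem 2. Put $m=a+v>0$. Assume that $J$ is nonsingular and $C_h\le C_\lambda$ in every population.

A *basis* will mean $q$ linearly independent points of $\mathcal X$. A population supported on a basis has $J=\sum_jP_jk(x_j)x_j^T$, so $k$ maps each basis to linearly independent vectors. Subscripts on $w$, $v$ and $m$ denote their values at the corresponding points.

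### C.1. Adding a rare covariate pattern

**Lemma 2.** Let $x_1,\dots,x_q$ be a basis and let $x_*=\sum_jc_jx_j$ be another point of $\mathcal X$. There is $\tau\in[-1,1]$ such that
$$k(x_*)=\sum_jc_j\left\{1+\tau\psi_\lambda(w_*)(w_j-w_*)+(1-\tau)\frac{v_j-v_*}{m_*}\right\}k(x_j). \tag{C.1}$$

*Proof.* Write $k(x_*)=\sum_jc_j'k(x_j)$, and define
$$R(f)=f(x_*)-\sum_jc_jf(x_j),\qquad R_h(f)=f(x_*)-\sum_jc_j'f(x_j).$$
Then $R$ annihilates linear functions and $R_h(g_h)=0$. For ALP($\lambda$) we have $c_j'=c_j(1+\lambda w_j)/(1+\lambda w_*)$. Thus, for linear $\ell$,
$$R_\lambda(\ell)=\psi_\lambda(w_*)R(w\ell).$$

Let $\ell$ be a linear function taking both a positive and a negative value on the basis. Choose positive probabilities $P_j$ with $\sum_jP_j\ell(x_j)=0$. Form a population with mass $\epsilon$ at $x_*$ and masses $(1-\epsilon)P_j$ at $x_j$, and take $y=\ell(x)$. The centered outcome is $\ell_\epsilon=\ell-\epsilon\ell(x_*)$.

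Set $r=g_h-\ell_\epsilon$. Equation (A.2) gives
$$(1-\epsilon)P_jr(x_j)=-\epsilon c_jr(x_*).$$
Combining this with $R_h(g_h)=0$ shows that $r(x_*)\to-R_h(\ell)$ as $\epsilon\to0$. Also,
$$C_h-E(v\ell_\epsilon^2)=2E(v\ell_\epsilon r)+E(mr^2)=2\epsilon r(x_*)R(v\ell_\epsilon)+\epsilon m_*r(x_*)^2+O(\epsilon^2).$$
The same expansion holds for ALP($\lambda$). Divide the inequality $C_h\le C_\lambda$ by $\epsilon$ after subtracting $E(v\ell_\epsilon^2)$, pass to the limit, and complete the square. With $S(\ell)=R(v\ell)/m_*$, we obtain
$$|(R_h-S)(\ell)|\le|(R_\lambda-S)(\ell)| \tag{C.2}$$
for every linear $\ell$ that changes sign on the basis.

The kernel of $R_\lambda-S$ on the linear functions has dimension at least $q-1\ge2$. It therefore contains a nonzero function whose values on the basis sum to zero. The sign-changing functions thus form a nonempty open subset of this kernel. By (C.2), $R_h-S$ vanishes on that subset, and hence on the whole kernel. It follows that
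$$R_h-S=\tau(R_\lambda-S)$$
for some $\tau$.

If $R_\lambda-S=0$, take $\tau=1$. Otherwise, apply (C.2) to a sign-changing function outside the kernel to get $|\tau|\le1$. Finally, evaluate the identity at the linear function equal to 1 at $x_j$ and 0 at the other basis points. This gives the coefficient of $k(x_j)$ in (C.1). ∎

### C.2. The case in which $v$ is not affine in $w$

This case arises only for the variance, so $m=w-1+v$. Choose $x_1,x_2$ with $w_1\ne w_2$, and interpolate $v$ at these points by an affine function of $w$. The set on which $v$ differs from the interpolant is nonempty and open. Since $q\ge3$, it contains a point $x_3$ off the line through $x_1$ and $x_2$. The functions $1,w,v$ are linearly independent on these three points. Extend the points to a basis.

Let $x_*$ have all coordinates $c_j\ne0$ in this basis. Any $q$ of the resulting $q+1$ points form a basis. Their unique linear relations, up to scale, can therefore be written
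$$\sum_i\nu_ix_i=0,\qquad\sum_i\nu_if_ik(x_i)=0,$$
with all $\nu_i$ and $f_i$ nonzero. Apply Lemma 2 with each point $i$ in turn as the added point. For all $i$ and $j$,
$$\frac{f_j}{f_i}=1+\tau_i\psi_\lambda(w_i)(w_j-w_i)+(1-\tau_i)\frac{v_j-v_i}{m_i}.$$
Thus $f=\alpha_0+\alpha_1w+\alpha_2v$ on the $q+1$ points. The coefficients are unique, so for every $i$,
$$\alpha_1=f_i\tau_i\psi_\lambda(w_i),\qquad\alpha_2=f_i(1-\tau_i)/m_i.$$
Eliminating $\tau_i$ gives
$$f_i=\alpha_1(1/\lambda+w_i)+\alpha_2(w_i-1+v_i)\quad\text{for every }i.$$
Comparing coefficients of $w$ yields $\alpha_2=0$. Hence $f$ is proportional to $1+\lambda w$.

Define the nonsingular matrix $A$ by $Ax_j=(1+\lambda w_j)k(x_j)$ on the basis. We have shown that $k(x_*)=Ax_*/(1+\lambda w_*)$ for a dense set of points $x_*$. By continuity this holds on $\mathcal X$, so the equation is equivalent to ALP($\lambda$).

### C.3. The case $v=\gamma_0+\gamma_1w$

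Here $\gamma_1\ge0$, since $v\ge0$ and $w$ is unbounded. Put $\zeta(t)=\gamma_1/(t-1+\gamma_0+\gamma_1t)$ for the variance and $\zeta=0$ for the bias. Every linearly independent set in $\mathcal X$ extends to a basis. So whenever another point $x_*=\sum_jc_jx_j$ lies in the span of such a set, Lemma 2 gives a number $s$ with
$$k(x_*)=\sum_jc_j\{1+s(w_j-w_*)\}k(x_j),\qquad|s-\zeta(w_*)|\le|\psi_\lambda(w_*)-\zeta(w_*)|. \tag{C.3}$$
The number $s$ may depend on all the points. We now show that it depends only on $w_*$, and determine $k$.

By A2, a linear change of coordinates gives $x=(1,\eta,z)$, with $\eta=\beta^Tx<0$ and $z\in\mathbb R^{q-2}$. Write $k(\eta,z)$, and note that $w=e^{-\eta}$.

*Step 1.* Apply (C.3) to three collinear points with the same $\eta$. It shows that $k(\eta,\cdot)$ is affine on every line, so
$$k(\eta,z)=k_0(\eta)+M(\eta)z.$$
Each $M(\eta)$ is injective, because $k$ preserves linear independence.

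*Step 2.* Fix $\eta_1$ and put $M=M(\eta_1)$. For $\eta\ne\eta_1$ and $z\ne0$, apply (C.3) to
$$(1,\eta,z)=(1,\eta,0)+(1,\eta_1,z)-(1,\eta_1,0).$$
It shows that $M(\eta)z$ is a multiple of $Mz$. A linear map having every nonzero vector as an eigenvector is scalar. Hence $M(\eta)=\phi(\eta)M$, with $\phi(\eta)\ne0$.

*Step 3.* Fix $\eta_2\ne\eta_1$. The vectors $k_0(\eta_1)$ and $k_0(\eta_2)$, together with the columns of $M$, form a basis of $\mathbb R^q$. For a third value $\eta$, write $\eta=c_1\eta_1+c_2\eta_2$ with $c_1+c_2=1$. For arbitrary $z_1,z_2$, (C.3) gives
$$k_0(\eta)+\phi(\eta)M(c_1z_1+c_2z_2)=\sum_{j=1}^2c_jf_j\{k_0(\eta_j)+\phi(\eta_j)Mz_j\},$$
where $f_j=1+s(w_j-w)$. Comparing components along $k_0(\eta_1)$ and $k_0(\eta_2)$ shows that $f_1,f_2$ do not depend on $z_1,z_2$. Comparing components along $M$ then gives $\phi(\eta)=f_j\phi(\eta_j)$. Consequently,
$$\frac1{\phi(\eta_j)}=\frac{1+s(w_j-w)}{\phi(\eta)},\qquad\frac{k_0(\eta)}{\phi(\eta)}=\sum_{j=1}^2c_j\frac{k_0(\eta_j)}{\phi(\eta_j)}.$$
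The first identity says that $1/\phi$ is affine in $w$. The second says that $k_0/\phi$ is affine in $\eta$. Therefore
$$k(x)=\frac{Ax}{\alpha_0+\alpha_1w}$$
for a nonsingular $A$. The denominator has no zero on $(1,\infty)$, so we may take it positive. Then $\alpha_1\ge0$.

*Step 4.* For any $t>1$, use (C.3) with $w_*=t$ and three collinear points having different values of $w$. The form of $k$ forces $s=\alpha_1/(\alpha_0+\alpha_1t)$. Hence
$$\left|\frac{\alpha_1}{\alpha_0+\alpha_1t}-\zeta(t)\right|\le|\psi_\lambda(t)-\zeta(t)|\qquad(t>1). \tag{C.4}$$
As $t\to\infty$, $t\psi_\lambda(t)\to1$ while $t\zeta(t)\to\gamma_1/(1+\gamma_1)<1$. For large $t$, (C.4) therefore implies $\alpha_1/(\alpha_0+\alpha_1t)\le\psi_\lambda(t)$, which is $\alpha_1\le\lambda\alpha_0$. Thus $\alpha_0>0$, and the equation is equivalent to ALP($\lambda'$) with $\lambda'=\alpha_1/\alpha_0\in[0,\lambda]$. This proves Theorem 1.

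If $\lambda'<\lambda$, then $\psi_{\lambda'}<\psi_\lambda$ everywhere, and (C.4) is equivalent to $\psi_{\lambda'}+\psi_\lambda\ge2\zeta$. This is (2.4.1). Together with Section C.2, it proves Theorem 2. ∎

## D. Proofs of Proposition 1 and Theorem 3

**Proposition 1.** Let $f=g_h-g_{h'}\ne0$ for the outcome $y$. By (A.2), $f\in\mathcal L^\perp$. Replacing $y$ by $y+sf$ therefore changes neither $g_h$ nor $g_{h'}$. By (2.3.1), $V_h-V_{h'}$ is then an affine function of $s$ with slope $-2E\{(w-1)f^2\}\ne0$, so it takes both signs. For $B_h^2-B_{h'}^2$ the slope is $-2E(f^2)$. ∎

**Theorem 3(a).** By (B.1), $r_{\lambda'}=Dr_\lambda$, where $D=(\psi_{\lambda'}/\psi_\lambda)(H)$ has spectrum in $[0,1]$. Write
$$D=\frac12\int_{-1}^1U_s\,ds,\qquad U_s=\operatorname{sign}(D-sI),$$
with $\operatorname{sign}(0)=1$. Each $U_s$ satisfies $U_s^2=I$, is orthogonal on $\mathcal L^\perp$, and commutes with $H$. It therefore preserves both $\|f\|^2$ and $E\{(w-1)f^2\}=\langle f,(H-I)f\rangle$. For either norm, convexity gives
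$$\|e-r_{\lambda'}\|\le\sup_s\|e-U_sr_\lambda\|=\sup_s\|U_se-r_\lambda\|. \tag{D.1}$$
The outcome $\mu+\ell+U_se$ has the same fit and residual variance as $y$. Taking the supremum over $e$ proves (a).

**Theorem 3(b).** By (D.1), the worst case of the first term of (2.3.1) is nondecreasing in $\lambda$. For a linear outcome that term equals
$$E\{(w-1)e^2\}+\int(t-1)\psi_\lambda^2\,d\rho,$$
which is also nondecreasing. The second term depends on $y$ only through $\ell$. Since $K\ge1$, it remains to prove $\Gamma(g_{\lambda'})\le K\Gamma(g_\lambda)$.

Extend $\Gamma$ by continuity to the square-integrable functions of $x$ with mean zero. There $\Gamma(f)=\langle f,Gf\rangle$ for a self-adjoint $G$ with $v_-I\preceq G\preceq v_+I$. The Kantorovich inequality [15] states that, for such $G$,
$$\langle f,Gf\rangle\langle f,G^{-1}f\rangle\le K\|f\|^4.$$
Take $f=g_{\lambda'}$, which we may assume is nonzero. By (B.1),
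$$\|f\|^2=\|\ell\|^2+\int\psi_{\lambda'}^2\,d\rho\le\|\ell\|^2+\int\psi_{\lambda'}\psi_\lambda\,d\rho=\langle f,g_\lambda\rangle.$$
The Cauchy–Schwarz inequality now gives $\|f\|^4\le\langle f,G^{-1}f\rangle\Gamma(g_\lambda)$. Combining the two inequalities yields $\Gamma(f)\le K\Gamma(g_\lambda)$.

**Theorem 3(c).** Use (3.1) with $\epsilon=1/2$ and Poisson sampling with $v=L/\phi$, for a constant $L$. Then
$$v_+/v_-=(1+\lambda w_2)/(1+\lambda w_1),$$
which can be any number greater than 1. We have $V_0=LE(1/\phi)$ and $V_\lambda=L/E(\phi)+O(1)$ as $L\to\infty$. Thus
$$V_0/V_\lambda\to E(\phi)E(1/\phi)=K.$$
When $v_+=v_-$, the constant $K=1$ is attained in any saturated population, where $g_\lambda=\ell$.

For the last assertion, take $v$ constant, fix $w_1$, and let $w_2\to\infty$. Then $V_0=v$, while $V_\lambda\ge vE(g_\lambda^2)\to v/\epsilon$. Since $\epsilon$ is arbitrary, the ratio is unbounded. ∎

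## E. Proof of Proposition 2

Let $c\in\mathbb R^q$ have first component zero, and put $g=c^TJ^{-1}k$. Then $E(xg)=c$, so $E(g)=0$. By (A.1), the asymptotic variance of $c^T\hat\beta$ is $E\{(w+v-1)g^2\}$. Define
$$\tilde w=\frac1{w+v-1},\qquad d\tilde P=\tilde w\,dP,\qquad\tilde g=\frac g{\tilde w},\qquad s=\frac1\lambda-(v-1).$$
The variance equals $\int\tilde g^2\,d\tilde P$. Also, $\int x\tilde g\,d\tilde P=c$, and $(1+s\tilde w)\tilde g=(w+1/\lambda)g$ is linear in $x$. Since $0<\tilde w<1/v$ and $s>-v$, the calculation leading to (B.1) applies with $(\tilde P,\tilde w,s)$ in place of $(P,w,\lambda)$. The variance is therefore
$$\text{constant}+\int\psi_s(t)^2\,d\tilde\rho(t),$$
where the constant and the measure $\tilde\rho$ on $(0,1/v)$ do not depend on $\lambda$.

The function $|\psi_s(t)|$ decreases in $s$ for $s<0$ and increases for $s>0$. As $c$ is arbitrary, this proves the first assertion.

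At $\lambda=1$ we have $s=s_1=2-v\le0$. If $s_1\le s\le0$, then $|\psi_s|\le|\psi_{s_1}|$ by monotonicity. If $0\le s\le|s_1|$, then $\psi_s\le s\le|s_1|\le|\psi_{s_1}|$. Thus $|s|\le|s_1|$ implies $\Sigma_\lambda\preceq\Sigma_1$.

Conversely, if $|s|>|s_1|$, then $|\psi_s(t)|>|\psi_{s_1}(t)|$ for all sufficiently small $t$. Take the two-group population of Section 3 with both $w_1$ and $w_2$ large, adding independent $\pm1$ covariates if $q>3$. For the slope of $z$, the measure $\tilde\rho$ is nonzero because $\tilde wz$ is not linear, and it is supported on such small values of $t$. Hence $\Sigma_\lambda\preceq\Sigma_1$ fails.

Finally, $|s|\le|s_1|$ is equivalent to $1\le1/\lambda\le2v-3$. ∎
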